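# The Levenberg-Marquardt method for monotone complementarity problems: divergence on a linear program, and global convergence in the graph norm for the linear case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Levenberg-Marquardt method (LMM) of Ueda and Yamashita for the Fischer-Burmeister equation $F(x)=0$ of a monotone complementarity problem. We give a strictly feasible linear program in two variables on which both the LMM and the generalized Newton method of De Luca, Facchinei and Kanzow diverge. This happens for every choice of their parameters, from an open set of starting points. We then show that, for a linear complementarity problem with matrix $M$, it suffices to replace the regularization $\|d\|^2$ by $\|d\|^2+\|Md\|^2$. The resulting LMM attains $\|F(x)\|\le\epsilon$ with $O(\log\epsilon^{-1})$ linear systems on every solvable monotone linear complementarity problem, from every starting point. No boundedness, strict feasibility or regularity is assumed. The constants in this bound depend on the problem and the starting point, and are not explicit. For smooth nonlinear monotone problems with bounded iterates, we show that the original LMM needs $O(\epsilon^{-4})$ linear systems to attain $\|F(x)\|\le\epsilon$, and $O(\epsilon^{-4/3})$ to find an $\epsilon$-stationary point of the merit function.

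**Keywords** Levenberg-Marquardt methods, Global complexity bound, Monotone complementarity problems, Fischer-Burmeister function

**Mathematics Subject Classification** 90C33, 49M15, 65K05

## 1 Introduction

We consider the nonlinear complementarity problem (NCP) of finding $x\in\mathbb R^n$ with

$$x\ge0,\qquad G(x)\ge0,\qquad x^TG(x)=0, \tag{1}$$

where $G:\mathbb R^n\to\mathbb R^n$ is monotone. When $G(x)=Mx+q$, this is the monotone linear complementarity problem (LCP), which includes linear and convex quadratic programming. With the Fischer-Burmeister function $\phi(a,b)=a+b-\sqrt{a^2+b^2}$ [2], problem (1) becomes

$$F(x):=\big(\phi(x_i,G_i(x))\big)_{i=1}^n=0 .$$

The merit function $f(x):=\frac12\|F(x)\|^2$ is continuously differentiable, and each of its stationary points solves (1) [3]. This fact underlies the generalized Newton method [4, 5, 6] and the Levenberg-Marquardt method (LMM). These methods decrease $f$, and their accumulation points are solutions. However, the level sets of $f$ can be unbounded, so the existence of an accumulation point is a separate question.

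Ueda and Yamashita [1] proved that the LMM attains $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations if its iterates are bounded. They also proved that it attains $\|F(x)\|\le\epsilon$ in $O(\log\epsilon^{-1})$ iterations if $G$ is a uniformly P-function. They asked what can be gained from monotonicity, and what can be said about the generalized Newton method.

The known ways of handling unbounded level sets give up plain descent on $f$. One can change the merit function and assume strict feasibility [7], solve a sequence of perturbed problems [8], or add a projection step [9]. Path-following methods with a smoothing parameter have explicit complexity bounds [10, 11]. Unbounded stationary sequences of merit functions are studied in [12]. To our knowledge, it was not known whether the standard descent methods actually fail on a solvable monotone LCP. The closest example that we know is that of Wächter and Biegler [13], which concerns interior-point methods on a nonconvex problem.

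In this paper, we prove the following results.

1. The LMM of [1] and the generalized Newton method of [4] can diverge on the optimality system of a linear program with two variables and two constraints (Theorem 6.1). This system is strictly feasible and has a unique, strictly complementary solution. Along the iterates, $\nabla f(x^k)\to0$ and $\|F(x^k)\|^2\to106$. Thus monotonicity alone gives no complexity bound for finding an approximate solution.

2. For the LCP, the failure disappears when steps are measured in the graph norm $(\|d\|^2+\|Md\|^2)^{1/2}$. Both methods then drive $F$ to zero on every solvable monotone LCP, and the LMM has the bound $O(\log\epsilon^{-1})$ (Theorems 5.1 and 5.3). The equation, the merit function and the acceptance tests are unchanged.

3. For smooth monotone $G$ and bounded iterates, the bound $O(\epsilon^{-2})$ of [1] improves to $O(\epsilon^{-4/3})$, and $\|F(x)\|\le\epsilon$ is attained in $O(\epsilon^{-4})$ iterations (Theorem 4.1).

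Scaling matrices in the LMM are classical [14]. What is new in the second result is that one particular scaling prevents escape to infinity with a nonzero residual. Its constants come from compactness arguments, so it is not a polynomial-time bound.

Section 2 collects the facts that we need, and Section 3 describes the methods. Section 4 treats the NCP, and Section 5 treats the LCP. Section 6 gives the example, and Section 7 contains concluding remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|d\|_W:=\sqrt{d^TWd}$. We write $G'$ for the Jacobian of $G$ and $\partial F$ for the Clarke generalized Jacobian of $F$. Inequalities between vectors are componentwise, and $\operatorname{supp}m:=\{i\mid m_i\ne0\}$.

## 2 Preliminaries

The following assumption holds throughout the paper.

**Assumption 2.1.** *$G$ is monotone and continuously differentiable, and $G'$ is locally Lipschitz continuous.*

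Our $\phi$ is the negative of the function in [1], which does not affect the methods. It is concave and positively homogeneous, and it satisfies [15]

$$(2-\sqrt2)\,|\min(a,b)|\le|\phi(a,b)|\le(2+\sqrt2)\,|\min(a,b)|. \tag{2}$$

The function $\phi^2$ is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz continuous. Hence $\nabla f$ is locally Lipschitz continuous, and globally so when $G$ is affine.

Put $y:=G(x)$ and $r_i:=\sqrt{x_i^2+y_i^2}$. Every $J\in\partial F(x)$ has the form [5]

$$J=\operatorname{diag}(\alpha)+\operatorname{diag}(\beta)\,G'(x),$$

where $(\alpha_i,\beta_i)\in[0,2]^2$ is a supergradient of $\phi$ at $(x_i,y_i)$. Moreover, $\nabla f(x)=J^TF(x)$. If $r_i>0$, direct calculation gives

$$\alpha_i=1-\frac{x_i}{r_i},\quad \beta_i=1-\frac{y_i}{r_i},\quad \alpha_ix_i+\beta_iy_i=F_i(x),\quad \alpha_i\beta_i=\frac{F_i(x)^2}{2r_i^2}. \tag{3}$$

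Let $u_i:=\alpha_iF_i(x)$ and $v_i:=\beta_iF_i(x)$. Then

$$\nabla f(x)=u+G'(x)^Tv,\qquad v^T\nabla f(x)=\sum_{i:\,r_i>0}\frac{F_i(x)^4}{2r_i^2}+v^TG'(x)v . \tag{4}$$

The last term is nonnegative by monotonicity. Thus $F(x)\ne0$ implies $\nabla f(x)\ne0$. Testing the gradient against $v$ is the argument of Geiger and Kanzow [3].

We also use two known facts on linear systems.

**Lemma 2.1.**

(a) *If the violation of a fixed finite system of linear equations and inequalities at $x^k$ tends to zero, then the system is solvable, and the distance from $x^k$ to its solution set tends to zero.*

(b) *If an LCP has a nonempty solution set $X^*$, then there is a constant $C$ such that $\operatorname{dist}(x,X^*)\le C\|F(x)\|$ whenever $\|F(x)\|$ is sufficiently small.*

Part (a) follows from the closedness of polyhedral cones and Hoffman's bound [16]. Part (b) is the error bound of [17] combined with (2).

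## 3 The Levenberg-Marquardt method

Fix a symmetric matrix $W$ such that $W-I$ is positive semidefinite. At the iterate $x^k$, write $F^k:=F(x^k)$ and choose $J_k\in\partial F(x^k)$. For $\mu>0$, define the model

$$f_k(d,\mu):=\tfrac12\|F^k+J_kd\|^2+\tfrac12\mu\|d\|_W^2 .$$

**The Levenberg-Marquardt Method**

**Step 0:** Choose $x^0$ and parameters $\epsilon\ge0$, $\nu_0>0$, $\delta\ge0$, $0<\gamma_1<1<\gamma_2$, $0<\eta_1\le\eta_2\le1$. Set $k:=0$.

**Step 1:** If $\|F^k\|\le\epsilon$, stop. Otherwise choose $J_k\in\partial F(x^k)$ and set $\nu:=\nu_k$.

**Step 2:** Compute
$$\mu:=\nu\|F^k\|^\delta,\qquad d:=-(J_k^TJ_k+\mu W)^{-1}J_k^TF^k,\qquad \rho:=\frac{f(x^k)-f(x^k+d)}{f(x^k)-f_k(d,\mu)} .$$
If $\rho<\eta_1$, set $\nu:=\gamma_2\nu$ and repeat Step 2.

**Step 3:** Set $\mu_k:=\mu$, $d^k:=d$ and $x^{k+1}:=x^k+d^k$. Set $\nu_{k+1}:=\gamma_1\nu$ if $\rho\ge\eta_2$, and $\nu_{k+1}:=\nu$ otherwise. Increase $k$ by one and go to Step 1.

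For $W=I$, this is the method of [1] with its stopping test on the residual. Statements about limits refer to $\epsilon=0$, and include the possibility of stopping at an exact solution. The next two lemmas adapt the estimates of [1].

**Lemma 3.1.** *Each inner loop is finite. Suppose that $G$ is affine or that $\{x^k\}$ is bounded. Then there are $\bar\mu,p>0$ such that $\mu_k\le\bar\mu$ and*

$$f(x^k)-f(x^{k+1})\ge\frac{\eta_1}{2}\left(\|J_kd^k\|^2+\mu_k\|d^k\|_W^2\right)\ge p\|\nabla f(x^k)\|^2 . \tag{5}$$

*In the affine case, $\bar\mu$ and $p$ depend on $x^0$ only through an upper bound on $\|F^0\|$.*

**Proof.** Let $H:=J_k^TJ_k+\mu W$. Then

$$f(x^k)-f_k(d,\mu)=\tfrac12d^THd=\tfrac12\nabla f(x^k)^TH^{-1}\nabla f(x^k). \tag{6}$$

If $\nabla f$ is $L$-Lipschitz on the segment $[x^k,x^k+d]$ and $\mu\ge L$, then

$$f(x^k+d)\le f(x^k)+\nabla f(x^k)^Td+\tfrac L2\|d\|^2\le f_k(d,\mu),$$

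and so $\rho\ge1$. Since $\|d\|\le\|\nabla f(x^k)\|/\mu$, every sufficiently large $\mu$ is accepted. Under either hypothesis, one threshold $\hat\mu$ works for all $k$. In the affine case, we take $\hat\mu$ to be the global Lipschitz constant.

The first trial value at iteration $k+1$ is at most $\mu_k$. By induction, $\mu_k\le\bar\mu:=\max(\nu_0\|F^0\|^\delta,\gamma_2\hat\mu)$. Since $\{J_k\}$ is bounded, (6) gives (5). □

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, suppose that $\|F^k\|>\epsilon>0$ for all $k<K$. Then the first $K$ iterations solve at most*

$$K\left(1+\log_{\gamma_2}\gamma_1^{-1}\right)+\log_{\gamma_2}\left(\bar\mu\epsilon^{-\delta}/\nu_0\right)$$

*linear systems.*

**Proof.** If $E$ trials are rejected, the last accepted value of $\nu$ is at least $\nu_0\gamma_1^K\gamma_2^E$. It is also at most $\bar\mu\epsilon^{-\delta}$. The number of systems is $K+E$. □

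Next we describe the second method.

**The Generalized Newton Method**

**Step 0:** Choose $x^0$, $\kappa>0$, $\omega>2$ and $\sigma\in(0,\frac12)$. Set $k:=0$.

**Step 1:** If $F^k=0$, stop. Otherwise choose $J_k\in\partial F(x^k)$ and solve $J_kd=-F^k$. If this system has no solution, or if $\nabla f(x^k)^Td>-\kappa\|d\|^\omega$, set $d:=-W^{-1}\nabla f(x^k)$.

**Step 2:** Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f(x^k+td)\le f(x^k)+\sigma t\nabla f(x^k)^Td$. Set $d^k:=t_kd$ and $x^{k+1}:=x^k+d^k$. Increase $k$ by one and go to Step 1.

For $W=I$, this includes the method of [4]. We call a step along $-W^{-1}\nabla f(x^k)$ a gradient step. If $G$ is affine and $L$ is the Lipschitz constant of $\nabla f$, the usual backtracking estimate is

$$t_k\ge\min\left(1,\ \frac{(1-\sigma)|\nabla f(x^k)^Td|}{L\|d\|^2}\right). \tag{7}$$

Hence every gradient step satisfies $t_k\ge t_{\min}:=\min(1,(1-\sigma)/L)$ and

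$$f(x^k)-f(x^{k+1})\ge\frac{\sigma\|d^k\|_W^2}{t_k}\ge\frac{\sigma t_{\min}}{\|W\|}\|\nabla f(x^k)\|^2 . \tag{8}$$

## 4 Global complexity bound

In this section, $G$ may be nonlinear. We first make the absence of spurious stationary points quantitative.

**Lemma 4.1.** *For every $x\in\mathbb R^n$,*

$$\|F(x)\|^3\le4\left(\|x\|^2+\|G(x)\|^2\right)\|\nabla f(x)\| .$$

**Proof.** The Cauchy-Schwarz inequality and (4) give

$$\|F(x)\|^4\le\Big(\sum_ir_i^2\Big)\sum_{i:\,r_i>0}\frac{F_i(x)^4}{r_i^2}\le2\Big(\sum_ir_i^2\Big)\|v\|\,\|\nabla f(x)\| .$$

It remains to use $\|v\|\le2\|F(x)\|$. □

**Theorem 4.1.** *Suppose that the iterates of the LMM satisfy $\|x^k\|^2+\|G(x^k)\|^2\le R^2$. Then the LMM attains $\|F(x^k)\|\le\epsilon$ after solving $O(\epsilon^{-4})$ linear systems. It attains $\|\nabla f(x^k)\|\le\epsilon$ after solving $O(\epsilon^{-4/3})$ linear systems.*

**Proof.** By (5) and Lemma 4.1,

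$$f(x^{k+1})\le f(x^k)\left(1-\frac{p\,f(x^k)^2}{2R^4}\right).$$

Unless a solution has been reached, this implies $f(x^{k+1})^{-2}\ge f(x^k)^{-2}+p/R^4$. Hence $f(x^K)\le R^2/\sqrt{pK}$, and $\|F^K\|\le\epsilon$ for $K\ge4R^4/(p\epsilon^4)$.

Summing (5) over $K\le k<2K$ gives

$$\min_{K\le k<2K}\|\nabla f(x^k)\|^2\le\frac{f(x^K)}{pK}\le\frac{R^2}{(pK)^{3/2}} .$$

This is at most $\epsilon^2$ for $K\ge(R/\epsilon)^{4/3}/p$.

Lemma 3.2 converts both counts into counts of linear systems. For the second count, note that $\|\nabla f(x^k)\|>\epsilon$ implies $\|F^k\|>\epsilon/\sup_j\|J_j\|$. □

## 5 Application to the linear complementarity problem

In this section, $y=G(x)=Mx+q$, where $M+M^T$ is positive semidefinite. We do not assume that the iterates are bounded.

For $S\subseteq\{1,\dots,n\}$, let $\mathcal L_S(x)=N_Sx+q_S$ be the affine mapping whose $i$-th component is $y_i$ for $i\in S$ and $x_i$ for $i\notin S$. Let $m_S$ be the element of least norm in the range of $\mathcal L_S$. Let $P_S$ be the projection that sets the components outside $S$ to zero. Finally, put $S(x):=\{i\mid y_i\le x_i\}$, so that $\mathcal L_{S(x)}(x)=\min(x,y)$.

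The first lemma shows that a stationary sequence with bounded residual has only finitely many possible limiting residuals.

**Lemma 5.1.** *Let $\{x^k\}$ be any sequence such that $S(x^k)=S$ is fixed, the vectors $F^k$ are nonzero and bounded, and $\|\nabla f(x^k)\|/\|F^k\|\to0$. Then the following statements hold.*

(a) *$m_S\ne0$, $F^k\to m_S$ and $\mathcal L_S(x^k)\to m_S$.*

(b) *For $i\in\operatorname{supp}m_S$, we have $\max(x_i^k,y_i^k)\to+\infty$. Moreover, $(\alpha_i^k,\beta_i^k)$ tends to $(0,1)$ if $i\in S$, and to $(1,0)$ if $i\notin S$.*

(c) *The vectors $\bar v:=P_Sm_S$ and $\bar u:=m_S-\bar v$ satisfy $\bar u=M\bar v$.*

**Proof.** It suffices to show that every subsequence has a further subsequence with these properties. We may therefore assume that $\tau_k:=\|F^k\|\to\tau$ and $F^k/\tau_k\to e$, where $\|e\|=1$.

Divide the second identity in (4) by $\tau_k^2$. The left side tends to zero, and all terms on the right are nonnegative. Hence

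$$\frac{(v^k)^TMv^k}{\tau_k^2}\to0,\qquad \frac{F_i^k}{r_i^k}\to0\quad(i\in\operatorname{supp}e). \tag{9}$$

Let $i\in\operatorname{supp}e$, and put $a_k:=\min(x_i^k,y_i^k)$ and $b_k:=\max(x_i^k,y_i^k)$. By (2) and (9), $a_k/r_i^k\to0$, and therefore $b_k/r_i^k\to1$. This gives the limits of $(\alpha_i^k,\beta_i^k)$ in (b). Since

$$F_i^k=a_k-\frac{a_k^2}{r_i^k+b_k},$$

it also gives $F_i^k/a_k\to1$. Using (2) for the remaining indices, we obtain

$$\frac{\mathcal L_S(x^k)}{\tau_k}\to e,\qquad \frac{v^k}{\tau_k}\to P_Se,\qquad \frac{u^k}{\tau_k}\to e-P_Se .$$

The first identity in (4) now yields

$$N_S^Te=(e-P_Se)+M^TP_Se=0. \tag{10}$$

Thus $e^T\mathcal L_S(x^k)=e^Tq_S$ does not depend on $k$. Its ratio to $\tau_k$ tends to one, so $\tau=e^Tq_S>0$.

The vector $\tau e$ lies in the range of $\mathcal L_S$, which is closed. It is orthogonal to the range of $N_S$ by (10). Therefore $\tau e=m_S$, which proves (a). Since $\tau>0$, (9) gives $r_i^k\to\infty$ for $i\in\operatorname{supp}e$, which completes (b).

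Finally, (9) gives $\bar v^TM\bar v=0$, and hence $(M+M^T)\bar v=0$. By (10), $\bar u=-M^T\bar v=M\bar v$. □

The next inequality takes the place of the regularity assumption in [1].

**Lemma 5.2.** *There are $\epsilon_0,c_0>0$, depending only on $M$ and $q$, such that $\|F(x)\|\le\epsilon_0$ implies $\|\nabla f(x)\|\ge c_0\|F(x)\|$.*

**Proof.** Choose $\epsilon_0$ smaller than every nonzero $\|m_S\|$. If no $c_0$ exists, there is a sequence satisfying the hypotheses of Lemma 5.1 with $\|F^k\|\le\epsilon_0$. Then $0<\|m_S\|\le\epsilon_0$, a contradiction. □

To treat both methods together, we isolate the properties of the iterates that we use.

**Assumption 5.1.** *The infinite sequence $x^{k+1}=x^k+d^k$ and the matrices $J_k\in\partial F(x^k)$ satisfy the following conditions.*

(a) *$\|F^k\|$ is nonincreasing, $\nabla f(x^k)\to0$, and $J_kd^k\to0$.*

(b) *$Wd^k=-t_kJ_k^Tg^k$ for some numbers $t_k$ and vectors $g^k$ such that*
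$$\inf_kt_k>0,\qquad g^k-F^k\to0,\qquad \sum_k\frac{\|d^k\|_W^2}{t_k}<\infty .$$

By Lemma 3.1, the LMM satisfies Assumption 5.1 with $t_k=1/\mu_k$ and $g^k=F^k+J_kd^k$.

The steps of the LMM need not tend to zero, so the iterates could conceivably keep jumping between different limiting residuals. The concavity of $\phi$ rules this out.

**Lemma 5.3.** *Suppose that Assumption 5.1 (a) holds and that $F^k\not\to0$. Put $S_k:=S(x^k)$. Then, for all large $k$, the vectors $m:=m_{S_k}$ and $\bar v:=P_{S_k}m$ do not depend on $k$. Moreover, $F^k\to m\ne0$ and $\|x^k\|\to\infty$.*

**Proof.** The norms $\|F^k\|$ are bounded away from zero. Apply Lemma 5.1 to each set $S$ that occurs infinitely often. This gives $F^k-m_{S_k}\to0$.

Since $\phi$ is concave and $G$ is affine,

$$F^{k+1}\le F^k+J_kd^k .$$

Hence $m_{S_{k+1}}\le m_{S_k}+o(1)$. There are only finitely many vectors $m_S$, so $m_{S_{k+1}}\le m_{S_k}$ for all large $k$. Thus $m_{S_k}$ is eventually equal to a fixed $m\ne0$. Lemma 5.1 (b) gives $\|x^k\|\to\infty$.

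Let $i\in\operatorname{supp}m$, and suppose that $i\in S_k\setminus S_{k+1}$ for infinitely many $k$. By (3),

$$(F^k+J_kd^k)_i=\alpha_i^kx_i^{k+1}+\beta_i^ky_i^{k+1}.$$

Along these $k$, Lemma 5.1 shows that $\beta_i^k\to1$, $x_i^{k+1}\to m_i$ and $y_i^{k+1}\to+\infty$. The right side is then unbounded, while the left side is bounded. The case $i\in S_{k+1}\setminus S_k$ is symmetric. Therefore $S_k\cap\operatorname{supp}m$ is eventually constant, and so is $\bar v$. □

We now give the key lemma. It is the only step of the convergence proof in which the choice of $W$ matters.

**Lemma 5.4.** *Suppose that the LCP has a solution, that $W=I+M^TM$, and that Assumption 5.1 holds. Then $F^k\to0$.*

**Proof.** Suppose the contrary. Take $m$ and $\bar v$ from Lemma 5.3, and let $\bar u:=m-\bar v=M\bar v$. Consider the affine function

$$\ell(x):=\bar v^Tx+\bar u^T(Mx+q).$$

We show that $\ell(x^k)$ is bounded below, and also that it tends to $-\infty$.

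*The lower bound.* Let $S$ occur infinitely often among the $S_k$, and let $S^c$ be its complement. Consider the linear system

$$\mathcal L_S(x)=m,\qquad \mathcal L_{S^c}(x)\ge0 . \tag{11}$$

Along the indices with $S_k=S$, the violation of (11) at $x^k$ tends to zero. For the equation, this is Lemma 5.1 (a). For the inequality, note that $\mathcal L_{S^c}(x^k)=\max(x^k,y^k)$. Its components in $\operatorname{supp}m$ tend to $+\infty$. Its other components are at least $\min(x_i^k,y_i^k)$, which tends to zero.

By Lemma 2.1 (a), the distance from these $x^k$ to the solution set of (11) tends to zero. Let $\hat x$ solve (11), and let $\hat y:=M\hat x+q$. Then

$$\hat x^T\hat y=m^T\mathcal L_{S^c}(\hat x)=\ell(\hat x).$$

Let $x^*$ solve the LCP, and let $y^*:=Mx^*+q$. Monotonicity gives $(\hat x-x^*)^T(\hat y-y^*)\ge0$. The negative components of $(\hat x,\hat y)$ occur only among those fixed by $\mathcal L_S(\hat x)=m$. Hence

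$$\ell(\hat x)\ge\hat x^Ty^*+\hat y^Tx^*\ge-\|m\|\,\|(x^*,y^*)\| .$$

There are finitely many sets $S$, so $\{\ell(x^k)\}$ is bounded below.

*The decrease.* Since $\bar u=M\bar v$ and $W=I+M^TM$,

$$\ell(x^{k+1})-\ell(x^k)=\bar v^TWd^k=-t_k(J_k\bar v)^Tg^k . \tag{12}$$

We have $(J_k\bar v)_i=\alpha_i^k\bar v_i+\beta_i^k\bar u_i$. This is zero for $i\notin\operatorname{supp}m$. For $i\in\operatorname{supp}m$, it equals $\alpha_i^km_i$ or $\beta_i^km_i$.

By (3) and $\alpha_i^k,\beta_i^k\le2$, both coefficients are at least $(F_i^k)^2/(2r_i^k)^2$. Also, $F^k\to m$ and $g^k\to m$. Put $R_k:=\|(x^k,y^k)\|$. It follows that, for some $c>0$ and all large $k$,

$$\ell(x^{k+1})-\ell(x^k)\le-\frac{c\,t_k}{R_k^2}. \tag{13}$$

Let $T_k:=\sum_{j<k}t_j$, so that $T_k\to\infty$. By the Cauchy-Schwarz inequality,

$$R_k\le R_0+\sum_{j<k}\|d^j\|_W\le R_0+\Big(\sum_j\frac{\|d^j\|_W^2}{t_j}\Big)^{1/2}T_k^{1/2}.$$

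Thus $R_k^2\le C(1+T_k)$ for some $C$. On the other hand,

$$\sum_k\frac{t_k}{1+T_k}\ge\sum_k\log\frac{1+T_{k+1}}{1+T_k}=\infty .$$

By (13), $\ell(x^k)\to-\infty$. This contradicts the lower bound. □

**Theorem 5.1.** *Suppose that the monotone LCP has a nonempty solution set $X^*$, and let $W=I+M^TM$. For every $B>0$, there is a constant $C$ with the following property. For every $\epsilon\in(0,1)$ and every $x^0$ with $\|x^0\|\le B$, the LMM finds $\hat x$ with $\|F(\hat x)\|\le\epsilon$ after solving at most*

$$C\left(1+\log\epsilon^{-1}\right)$$

*linear systems. The constant depends only on $M$, $q$, $B$ and the parameters $\nu_0,\delta,\gamma_1,\gamma_2,\eta_1,\eta_2$. Moreover, $\operatorname{dist}(\hat x,X^*)=O(\epsilon)$ as $\epsilon\to0$.*

**Proof.** We can take the same $\bar\mu$ and $p$ for all starting points under consideration. We claim that there is $K_0$ such that every run attains $\|F^k\|\le\epsilon_0$ within $K_0$ iterations.

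Otherwise, for each $j$ there is a run with $\|F^k\|>\epsilon_0$ for all $k\le j$. In these runs,

$$\nu_0\gamma_1^k\epsilon_0^\delta\le\mu_k\le\bar\mu,\qquad \|d^k\|\le\|\nabla f(x^k)\|/\mu_k .$$

Hence, for each fixed $k$, the triples $(x^k,J_k,\mu_k)$ are bounded over the runs, and $\mu_k$ is bounded away from zero.

A diagonal argument gives an infinite limiting sequence. It satisfies the linear system in Step 2, the bound $\mu_k\le\bar\mu$, and (5). It also satisfies $J_k\in\partial F(x^k)$, because $\partial F$ has a closed graph. Thus Assumption 5.1 holds for this sequence. Since $\|F^k\|\ge\epsilon_0$ for all $k$, this contradicts Lemma 5.4, and the claim follows.

For $k\ge K_0$, (5) and Lemma 5.2 give

$$f(x^{k+1})\le(1-2pc_0^2)\,f(x^k). \tag{14}$$

The bound follows from Lemma 3.2. The last statement follows from Lemma 2.1 (b). □

For other choices of $W$, including the original choice $W=I$, we obtain a dichotomy.

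**Theorem 5.2.** *Apply the LMM to a monotone LCP, with any $W$ as in Section 3. Then exactly one of the following holds.*

(a) *$F^k\to0$, and $\|F^k\|\le\epsilon$ is attained after solving $O(\log\epsilon^{-1})$ linear systems, with a constant depending on the run.*

(b) *$\|x^k\|\to\infty$, and $F^k$ converges to one of the nonzero vectors $m_S$.*

**Proof.** If $F^k\to0$, then (14) holds for all large $k$, and Lemma 3.2 applies. Otherwise Lemma 5.3 gives (b). □

**Theorem 5.3.** *Suppose that the monotone LCP has a nonempty solution set $X^*$, and let $W=I+M^TM$. From every starting point, the generalized Newton method satisfies $F^k\to0$ and $\operatorname{dist}(x^k,X^*)\to0$.*

**Proof.** Suppose that $\|F^k\|\ge\tau>0$ for all $k$. An accepted Newton direction satisfies $\nabla f(x^k)^Td=-\|F^k\|^2$ and $\kappa\|d\|^\omega\le\|F^0\|^2$. By (7), each Newton step then decreases $f$ by at least a fixed positive amount. Hence all but finitely many steps are gradient steps.

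By (8) and $t_{\min}\le t_k\le1$, a tail of the sequence satisfies Assumption 5.1 with $g^k=F^k$. This contradicts Lemma 5.4. The statement on the distance follows from Lemma 2.1 (b). □

## 6 Divergence on a linear program

In this section, $W=I$. We show that case (b) of Theorem 5.2 occurs for the linear program

$$\begin{aligned}\text{minimize}\quad&302\xi_1+98\xi_2\\ \text{subject to}\quad&10\xi_1+10\xi_2\ge10,\quad 401\xi_1+200\xi_2\ge100,\quad \xi\ge0 .\end{aligned}$$

Its optimality conditions form the monotone LCP in $x=(\xi,\lambda)\in\mathbb R^4$ with

$$G(x)=\begin{pmatrix}c-A^T\lambda\\A\xi-b\end{pmatrix},\quad A=\begin{pmatrix}10&10\\401&200\end{pmatrix},\quad b=\begin{pmatrix}10\\100\end{pmatrix},\quad c=\begin{pmatrix}302\\98\end{pmatrix}. \tag{15}$$

The point $(1,1,0.1,0.1)$ is strictly feasible. The unique solution is $x^*=(0,1,9.8,0)$, with $G(x^*)=(204,0,0,100)$.

Define

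$$\mathcal K:=\{\xi\mid0<\xi_1\le\xi_2\le2\xi_1\},\qquad s:=\xi_1+\xi_2,$$

$$h(\lambda):=\begin{pmatrix}c-A^T\lambda\\\lambda\end{pmatrix},\qquad N:=\begin{pmatrix}-A^T\\I\end{pmatrix},\qquad m:=h(-10,1)=(1,-2,-10,1)^T .$$

The set $\mathcal K$ is a convex cone. The singular values of $N$ are at least one, and $N^Tm=0$. Since $h(\lambda)-m$ lies in the range of $N$,

$$m^Th(\lambda)=106,\qquad \|h(\lambda)\|^2=106+\|h(\lambda)-m\|^2 .$$

Let $a_1,a_2$ be the coordinate vectors of $\mathbb R^2$, and let $a_3^T,a_4^T$ be the rows of $A$. Suppose that $\xi\in\mathcal K$, that $s$ is large, and that $\lambda$ lies in a fixed bounded set. Then the two arguments of $\phi$ in $F_i$ are $h_i(\lambda)$ and $a_i^T\xi+O(1)$, and the second is of order $s$. So $F$ is smooth there, with Jacobian $J=(J_\xi,J_\lambda)$. Expanding the square root gives

$$F(x)=h(\lambda)+O(s^{-1}),\qquad f(x)=53+\tfrac12\|h(\lambda)-m\|^2+O(s^{-1}), \tag{16}$$

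$$J_\lambda=N+O(s^{-1}),\qquad \text{row } i \text{ of } J_\xi=\frac{h_i(\lambda)^2}{2(a_i^T\xi)^2}\,a_i^T+O(s^{-3}). \tag{17}$$

First, we show that the $\xi$-component of the descent direction points into $\mathcal K$.

**Lemma 6.1.** *There are $\zeta_0\in(0,1)$ and $s_0$ such that the following holds. If $\xi\in\mathcal K$, $s\ge s_0$, $\|h(\lambda)-m\|\le\zeta_0$ and $\|g-m\|\le\zeta_0$, then*

$$-s^2J_\xi^Tg\in[44,49]\times[57,67]\subset\mathcal K .$$

**Proof.** For $g=h(\lambda)=m$, (17) gives

$$-2s^2J_\xi^Tg=\begin{pmatrix}100-s^2/\xi_1^2\\100+8s^2/\xi_2^2\end{pmatrix}-\frac{s^2}{(a_4^T\xi)^2}\begin{pmatrix}401\\200\end{pmatrix}+O(s^{-1}).$$

On $\mathcal K$, we have $2\le s/\xi_1\le3$, $\frac32\le s/\xi_2\le2$ and $a_4^T\xi\ge200s$. Thus the leading term of $-s^2J_\xi^Tg$ lies in $[45,48]\times[58,66]$. This term is continuous in $(g,h,\xi/s)$, and $\xi/s$ ranges over a compact set. The lemma follows. □

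Next, we show that the Newton direction is not used far out in the cone.

**Lemma 6.2.** *Let $\lambda$ range over a bounded set. If $\xi\in\mathcal K$ and $s$ is sufficiently large, the generalized Newton method takes a gradient step at $x$.*

**Proof.** By (16) and (17), $m^TF(x)=106+O(s^{-1})$ and $J^Tm=O(s^{-1})$. Hence any solution of $Jd=-F(x)$ satisfies $\|d\|\ge s/C$ for a constant $C$. Since $\nabla f(x)^Td=-\|F(x)\|^2$ is bounded, Step 1 discards this direction. □

For $\zeta>0$ and $s_1\ge s_0$, define

$$\mathcal T:=\left\{(\xi,\lambda)\ \middle|\ \xi\in\mathcal K,\ s\ge s_1,\ \|h(\lambda)-m\|\le\zeta_0/2,\ f(\xi,\lambda)\le53+\zeta\right\}.$$

We write $s^{(k)}:=\xi_1^k+\xi_2^k$. The next lemma shows that the iterates cannot leave $\mathcal T$.

**Lemma 6.3.** *For any parameters of the two methods, there are $\theta_1$, $\zeta$ and $s_1$ with the following properties.*

(a) *Suppose that an iterate $x^k$ of the LMM lies in $\mathcal T$, and that the first trial value of $\mu$ satisfies $\mu\,(s^{(k)})^4\ge\theta_1$. Then the same is true at iteration $k+1$, and*
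$$s^{(k+1)}\ge s^{(k)}+\frac{100}{\mu_k(s^{(k)})^2}.$$

(b) *If an iterate $x^k$ of the generalized Newton method lies in $\mathcal T$, then so does $x^{k+1}$, and*
$$s^{(k+1)}\ge s^{(k)}+\frac{100\,t_{\min}}{(s^{(k)})^2}.$$

**Proof.** We write $s=s^{(k)}$ and omit the index $k$ on $F$ and $J$. The letter $C$ denotes a sufficiently large constant depending only on the data (15). We take $\zeta\le1$ and $s_1$ large, so that $10\le\|F\|\le11$ on $\mathcal T$.

(a) Let $d=(d_\xi,d_\lambda)$ be the accepted step. Put $g:=F+Jd$ and $\theta:=\mu_ks^4$. Trial values only increase in the inner loop, so $\theta\ge\theta_1$. We will choose $\theta_1\ge1$. Since $d$ minimizes the model,

$$\|g\|\le\|F\|,\qquad \mu_kd_\xi=-J_\xi^Tg .$$

By (17), $\|J_\xi d_\xi\|=O(\theta^{-1})$. The equation $J_\lambda d_\lambda=g-F-J_\xi d_\xi$ then shows that $\|d_\lambda\|=O(1)$. Consequently,

$$m^Tg=m^TF+m^TJ_\lambda d_\lambda+m^TJ_\xi d_\xi=106+O(s^{-1}+\theta^{-1}),$$

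and hence

$$\|g-m\|^2=\|g\|^2-2m^Tg+106\le2\zeta+C/s+C/\theta .$$

Choose $\theta_1\ge\max(1,2C/\zeta_0^2)$. Then choose $\zeta$ and $s_1$ such that

$$2\zeta+\frac C{s_1}\le\min\left(\frac{\zeta_0^2}{4},\ \frac{2500\,\eta_1\gamma_1}{2^\delta\theta_1}\right). \tag{18}$$

Now $\|g-m\|\le\zeta_0$, and Lemma 6.1 applies. It gives $d_\xi\in\mathcal K$, and so $\xi^{k+1}\in\mathcal K$. It also gives the stated increase of $s$, and

$$\tfrac12\mu_k\|d_\xi\|^2\ge2500/\theta . \tag{19}$$

Since $d_\lambda$ is bounded, (16) holds at $x^{k+1}$. Together with $f(x^{k+1})\le f(x^k)\le53+\zeta$, it yields

$$\|h(\lambda^{k+1})-m\|^2\le2\zeta+C/s_1,\qquad f(x^k)-f(x^{k+1})\le\zeta+C/s_1 .$$

The first inequality and (18) show that $x^{k+1}\in\mathcal T$.

The second inequality, (5) and (19) give $2500\eta_1/\theta\le\zeta+C/s_1$. By (18), $\theta\ge2^\delta\theta_1/\gamma_1$. The first trial value at iteration $k+1$ is at least

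$$\gamma_1\left(\|F^{k+1}\|/\|F^k\|\right)^\delta\mu_k\ge\gamma_12^{-\delta}\mu_k .$$

Since $s^{(k+1)}\ge s$, this value satisfies the required inequality.

(b) Increase $s_1$ so that Lemma 6.2 applies and $\|F-m\|\le\zeta_0$ on $\mathcal T$. The step is $-t_kJ^TF$ with $t_{\min}\le t_k\le1$. Lemma 6.1 with $g=F$ gives $\xi^{k+1}\in\mathcal K$ and the stated increase of $s$. The step is bounded and decreases $f$. Hence (16) and (18) give $x^{k+1}\in\mathcal T$, as in (a). □

It remains to show that the iterates enter $\mathcal T$.

**Theorem 6.1.** *Apply the LMM or the generalized Newton method to (15), with $W=I$ and any admissible parameters. For every $\Lambda>0$, there is $\bar s>0$ such that, whenever*

$$\|\lambda^0\|\le\Lambda,\qquad \tfrac54\le\xi_2^0/\xi_1^0\le\tfrac74,\qquad \xi_1^0+\xi_2^0\ge\bar s,$$

*the iterates satisfy $\|F(x^k)\|\ge10$ for all $k$, and*

$$\|x^k\|\to\infty,\qquad \nabla f(x^k)\to0,\qquad F(x^k)\to(1,-2,-10,1)^T .$$

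**Proof.** By (16), $f(x^0)\le\bar f$ for a constant $\bar f$ independent of $\xi^0$. By (5) and (8), there is $p>0$, also independent of $\xi^0$, such that every LMM step and every gradient step decreases $f$ by at least $p\|\nabla f(x^k)\|^2$. Fix an integer $K_1>\bar f/(p\zeta)$.

We claim that, for large $\bar s$, the points $x^0,\dots,x^{K_1}$ stay within a distance of $x^0$ that does not depend on $\xi^0$. The gradients are uniformly bounded, because $\|F^k\|$ and $\|J_k\|$ are. Hence gradient steps are uniformly bounded. So are the first $K_1$ LMM steps as long as $\|F^k\|\ge1$, because then $\mu_k\ge\nu_0\gamma_1^{K_1}$.

Let $D$ be $K_1$ times the resulting bound on a step. Choose $\bar s$ so large that, within distance $D$ of $x^0$, we have $\xi\in\mathcal K$, $s\ge s_1$ and $\|F\|\ge10$, and Lemma 6.2 applies. The claim follows by induction.

At these iterates, (16) and (17) give

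$$\|\nabla f(x)\|\ge\|J_\lambda^TF(x)\|\ge\|h(\lambda)-m\|-O(s^{-1}). \tag{20}$$

For large $\bar s$, (16) and (20) show that $f(x)>53+\zeta$ implies $\|\nabla f(x)\|^2\ge\zeta$. By the choice of $K_1$, there is $k\le K_1$ with $f(x^k)\le53+\zeta$.

Since $2\zeta<\zeta_0^2/4$, (16) gives $x^k\in\mathcal T$ for large $\bar s$. For the LMM, the first trial value at this iteration is at least $\nu_0\gamma_1^{K_1}$. Thus the hypothesis of Lemma 6.3 (a) also holds for large $\bar s$.

By Lemma 6.3, all later iterates lie in $\mathcal T$. Since $\mu_k\le\bar\mu$, the same lemma gives $s^{(k)}\to\infty$ for both methods. Finally, (5) or (8) gives $\nabla f(x^k)\to0$. By (20) and (16), $F(x^k)\to m$. □

**Remark 6.1.** The starting points in Theorem 6.1 include $(2t,3t,0,0)$ for large $t$, which are feasible for the LCP. If the LMM is stopped by the test $\|\nabla f(x^k)\|\le\epsilon$, as in [1], then it terminates for every $\epsilon>0$ at a point with residual at least $10$.

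**Remark 6.2.** In this example, the function $\ell$ of Lemma 5.4 is the objective $c^T\xi$, up to an additive constant. In the graph norm, (12) forces this function to decrease, and it is bounded below on $\mathcal K$. In the Euclidean norm, the same calculation only forces $\xi_1-2\xi_2$ to decrease, and this function is unbounded below on $\mathcal K$.

## 7 Concluding remarks

We have shown that the absence of spurious stationary points does not make the standard Fischer-Burmeister methods globally convergent, even on a nondegenerate linear program. Measuring the steps in the graph norm makes their residuals tend to zero on every solvable monotone LCP. It also gives the LMM the bound $O(\log\epsilon^{-1})$ that [1] obtained for uniformly P-functions.

Several questions remain. We have proved that the distance to the solution set tends to zero, but not that the iterates converge to a single point when the solution is not unique. We have no explicit estimate of the constant in Theorem 5.1, and we do not know whether the exponents in Theorem 4.1 are optimal. Finally, Section 5 relies on the polyhedral structure of the LCP, so our result for nonlinear $G$ still requires bounded iterates.
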